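# The Width of Normalization Cancellation: Sharp Bounds for Bias-Free Gated Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A circuit compiled into a pretrained Transformer sees its inputs only after RMSNorm has multiplied them by an unknown factor. The Mellin-GLU theorem of Sah (2026) removes this factor with a bias-free SwiGLU layer. For dynamic range $e^T$ and relative error $e^{-L}$, its error bound requires at least $(TL+L^2/2)/\pi^2$ neurons, and it gives no lower bound on width. We remove the quadratic term and prove matching lower bounds. With bounded activations, the optimal SwiGLU width is $\Theta(TL)$ for every range of at least $2$. It is $(1+o(1))TL/\pi^2$ when $L\to\infty$ and $\ln L=o(T)$. On sufficiently long ranges, the constant $1/\pi^2$ remains optimal for weights of any polynomial size. The lower bounds combine Möbius inversion, the functional equation of the zeta function, and an eigenvalue count for Hankel matrices. GeGLU needs asymptotically twice as many neurons, whatever its weights and depth. We also reduce the scale-invariant threshold gate from two layers to one.

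## 1. Introduction

Suppose a residual stream holds a reference $r_0>0$ and a payload $x$. After normalization, a gated layer receives $(\lambda r_0,\lambda x)$ for some unknown $\lambda\in[\lambda_{\min},\lambda_{\max}]$ and must output $x/r_0$. Sah (2026, Theorem 3.1) does this by applying the trapezoidal rule to a Mellin integral, with one neuron per node. That paper's arithmetic circuits are built from this primitive, so its width enters the cost of every gate. We ask how small the width can be.

Throughout,
$$\Lambda=\lambda_{\max}/\lambda_{\min}\ge2,\qquad T=\ln\Lambda,\qquad L=\ln(1/\varepsilon)\ge10.$$

**Table 1. Comparison with the Mellin-GLU theorem.** Mass, defined in Section 3, measures the total size of the neuron outputs. Asymptotics are for $L\to\infty$.

| Quantity | Sah (2026) | This paper |
|---|---|---|
| SwiGLU width at fixed range | order $L^2$ | $\Theta(L)$, optimal at bounded mass |
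| SwiGLU width when $\ln L=o(T)$ | at least $(TL+L^2/2)/\pi^2$ | $(1+o(1))TL/\pi^2$ |
| Matching SwiGLU lower bound | none | mass $\Lambda^{o(1)}$; any polynomial mass if $T\ge L^{200}$ |
| GeGLU width | no bound stated | $2TL/\pi^2+O(T+L)$, optimal for all weights |
| Layers for a threshold | two | one |

**Scope and Contributions.**

1. **Optimal SwiGLU width (Theorem 3.1).** We give a smaller layer and two lower bounds. The lower bounds are the main contribution. They allow arbitrary input dimension, gate directions and signs.
2. **GeGLU and depth (Theorem 3.2).** The GeGLU constant is $2/\pi^2$, and additional layers do not lower it.
3. **One-layer thresholds (Theorem 3.3).** One extra neuron turns the ratio primitive into a comparator.

All results are for real arithmetic.

## 2. Related Work

**Compiled Circuits.** Tracr (Lindner et al., 2023) compiles programs into Transformer weights. Sah (2026) and Marosi (2026) compile into pretrained models. Our starting point is Sah's estimate. The SwiGLU grid with gate scales $e^{k\Delta}$, $K_-\le k\le K_+$, has relative error at most
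$$4\sum_{m\ge1}\sqrt{\Big(1+\frac{4\pi^2m^2}{\Delta^2}\Big)\frac{2\pi^2m/\Delta}{\sinh(2\pi^2m/\Delta)}}+\frac{12}{\pi^2}\Big[\frac{t_-^2}{2}+(t_++1)e^{-t_+}\Big],\tag{1}$$
where $t_\pm=\lambda r_0e^{K_\pm\Delta}$ and $t_+\ge2$. Making (1) at most $\varepsilon$ on the whole range forces $1/\Delta\ge L/\pi^2$ and $(K_+-K_-)\Delta\ge T+L/2$. This gives the count in Table 1.

**Exponential Sums.** Geometric grids for power functions, and the compression of their small exponents, appear in Beylkin and Monzón (2010) and McLean (2016). Koyama (2023) analyzes Gaussian quadrature in this setting. Our construction adapts these ideas. Braess and Hackbusch (2005) bound the best approximation of $1/t$. A recent preprint (arXiv:2612.31705) finds the sharp leading constant for absolute approximation of $t^{-\beta}$ on a half-line.

The classical theory rests on alternation and Descartes' rule (Braess, 1986), and our GeGLU lower bound uses that method. For logistic sums, a comparable zero bound is not available (Goebbels, 2018).

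**Lower Bounds for Smooth Activations.** Attali (2026) treats non-analytic targets under coefficient constraints. Tang and Townsend (2026) prove logarithmic size bounds for gated smooth networks with bounded parameters. We know of no earlier width lower bound for normalization cancellation.

**Borrowed Techniques.** Counting sampling points through eigenvalues follows Landau (1967). Möbius inversion of Bose-type integrals appears in Chen (1990). Truncated Möbius sums are the classical mollifiers for $\zeta$ (Titchmarsh, 1986). Annihilating an exponential sum by shifts is a device from Turán's method (Turán, 1984).

## 3. Problem Setup and Main Results

**Layers, Accuracy, and Mass.** Write the gate as $\phi(s)=s\rho(-s)$. For SiLU, $\rho(t)=1/(1+e^t)$. For GELU, $\rho(t)$ is the standard Gaussian tail probability. In both cases $\rho(t)+\rho(-t)=1$.

One output coordinate of a bias-free layer of width $N$ has the form
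$$F(h)=\sum_{k=1}^NF_k(h),\qquad F_k(h)=\phi(\langle g_k,h\rangle)\langle v_k,h\rangle.$$
The layer is *$\varepsilon$-accurate at $h$ with target $y\ne0$* if
$$|F(\lambda h)-y|\le\varepsilon|y|\qquad\text{for all }\lambda\in[\lambda_{\min},\lambda_{\max}].$$
Its *mass* there is
$$\sup_{0<\lambda\le\lambda_{\max}}\frac1{|y|}\sum_k|F_k(\lambda h)|.$$
The mass measures how much relative errors in individual neurons can be amplified. Sah's ratio layer has mass at most $2$.

Since $|\phi(s)|\le|s|$, the mass is at most $\lambda_{\max}^2\|h\|^2\sum_k\|g_k\|\|v_k\|/|y|$. With the normalization $\|\lambda_{\min}h\|=|y|=1$, a layer whose width and weights are polynomial in $\Lambda$ therefore has polynomial mass.

The letter $C$ denotes absolute positive constants, which may change between occurrences.

**Intuition.** Along one input ray, the task is to approximate $z^{-2}$ by dilates of $\rho$. For SiLU this depends delicately on the exponent, because
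$$\frac1{e^t+1}=\frac1{e^t-1}-\frac2{e^{2t}-1}.\tag{2}$$
The sum $\sum_j2^j\rho(2^jz)$ telescopes, so $z^{-1}$ needs only $O(T+L)$ terms. Differences of such sums also give layers with very large weights and almost no output. A lower bound of order $TL$ must show that neither effect helps with $z^{-2}$.

**Theorem 3.1 (Optimal Width of Scale-Invariant SwiGLU).** *Let $\phi=\operatorname{SiLU}$, $B\ge2$ and $\delta=1/200$.*

1. **(Construction.)** *There is a layer of mass at most $2$ that is $\varepsilon$-accurate at $(r_0,x)$ with target $x/r_0$ for every $x\ne0$, vanishes at $x=0$, and has*
$$N\le\frac1{\pi^2}(T+\ln L+C)\Big(L+\frac32\ln L+C\Big).$$
*There is also such a layer with mass at most $8$ and $N\le CTL$.*

2. **(Lower bound on every range.)** *A layer that is $\varepsilon$-accurate at even one input, with mass at most $B$ there, has*
$$N\ge\frac L{\pi^2}\big(T-\ln B-2\ln(1+T)-C\big)-2\ln B.\tag{3}$$
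*It also has $N\ge c_BTL$, where $c_B>0$ depends only on $B$.*

3. **(Lower bound for large weights.)** *If, in part 2, $L\le T^\delta$ and $B\le\exp(T^{1+\delta})$, then*
$$N\ge(1-CT^{-\delta})\frac{TL}{\pi^2}.$$

Thus the least width is $\Theta(TL)$ for each fixed $B\ge8$. As $L\to\infty$, it equals $(1+o(1))TL/\pi^2$ in either of two regimes:

- $\ln B+\ln L=o(T)$;
- $L\le T^\delta$ and $\ln B\le T^{1+\delta}$.

**Theorem 3.2 (GeGLU Width and Depth).** *Let $\phi=\operatorname{GELU}$, with no restriction on weights or mass.*

1. **(One layer.)** *The least width that computes $x/r_0$ to relative error $\varepsilon$ satisfies*
$$\frac{2TL}{\pi^2}-1\le N\le\frac{2TL}{\pi^2}+C(T+L).$$

2. **(Any depth.)** *Let $T\ge2\pi^2$. Consider residual layers $h_\ell=h_{\ell-1}+F^{(\ell)}(\lambda_\ell h_{\ell-1})$ of widths $N_\ell$. Suppose a coordinate that starts at zero ends within $\varepsilon|y|$ of $y\ne0$ for all choices of the $\lambda_\ell\in[\lambda_{\min},\lambda_{\max}]$. Then $\sum_\ell N_\ell\ge2TL/\pi^2$.*

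**Theorem 3.3 (One-Layer Thresholds).** *For either gate, let $n(\Lambda,\varepsilon)$ be the width of a construction above. Suppose $0<s_{\min}\le|x-\tau r_0|\le s_{\max}$. One layer of width*
$$n(\Lambda s_{\max}/s_{\min},\,\varepsilon/2)+1$$
*computes $\operatorname{sign}(x-\tau r_0)$ to error $\varepsilon$ for every admissible $\lambda$. With $n(\Lambda,\varepsilon)$ further neurons, shared by all thresholds in the layer, it computes $\mathbf1[x>\tau r_0]$ to error $\varepsilon$.*

Theorem 3.3 is consistent with the single-layer impossibility in Sah (2026), which concerns ranges extending down to $\lambda=0$.

## 4. Synthesis at a Practical Range

Take $\Lambda=250$ and $\Delta=0.55$, as in Sah (2026), and $\varepsilon=10^{-5}$. The first term of (1) lies between $6.25\cdot10^{-6}$ and $6.26\cdot10^{-6}$. Bound (1) then requires $t_-<0.0025$ at $\lambda_{\max}$ and $t_+>15.4$ at $\lambda_{\min}$. This takes at least **27 neurons**.

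Our construction needs **18**. Normalize $\lambda_{\min}r_0=1$ and keep the gate scales $16.5e^{-0.55j}$ for $0\le j\le14$. Replace all smaller scales by their three-point Gauss rule, as in Appendix A.2.

The omitted upper tail is below $1.5\cdot10^{-6}$. The replaced gates have arguments at most $1.08$, and their coefficients of $\rho$ sum to at most $1.17$. The partial fractions of $\rho$ give $|\rho^{(6)}|/6!\le6.7\cdot10^{-4}$. Comparing the Gauss remainder with the monic Chebyshev cubic bounds the compression error by
$$1.17\cdot6.7\cdot10^{-4}\cdot(2\cdot0.27^3)^2<1.3\cdot10^{-6}.$$
The three errors sum to less than $10^{-5}$.

## 5. Discussion, Limitations, and Conclusion

**(1) Remaining SwiGLU cases.** We do not prove the SwiGLU lower bound for completely unrestricted weights. The leading constant also remains open when $T=O(\ln L)$, although the order is settled at bounded mass. Part 3 of Theorem 3.1 is asymptotic, and $\delta$ has not been optimized.

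**(2) Finite precision.** Our ratio layers add terms of one sign. The one-layer comparator instead subtracts large terms on inputs below the threshold, so two layers may remain preferable in low precision. We do not revisit the IEEE 754 bounds of Sah (2026).

**Conclusion.** In the regimes of Theorem 3.1, the Mellin grid has the optimal asymptotic density, while its quadratic truncation cost can be removed. SwiGLU then needs half as many neurons as GeGLU.

## Impact Statement

This work is theoretical. Smaller gates could reduce the size of both useful and concealed circuits in model weights, so the auditing concerns raised by Sah (2026) apply here too.

## Appendix A. Complete Proofs

### A.1 Common Tools

**Reduction to one ray.** Put $z=\lambda/\lambda_{\min}$. Each $F_k(\lambda h)/y$ has the form $cz^2\rho(az)$ with real $a$, and vanishes if $a=0$. When $a<0$, substitute $\rho(az)=1-\rho(|a|z)$. An accurate layer thus gives
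$$f(z)=c_0+\sum_{k=1}^Nc_k\rho(a_kz),\qquad a_k>0,\qquad |z^2f(z)-1|\le\varepsilon\quad(1\le z\le\Lambda).\tag{4}$$
Since $\rho(t)\le\frac12\le\rho(-t)$ for $t\ge0$, mass at most $B$ implies
$$|c_0|\le2B\Lambda^{-2},\qquad\sum_{k\ge1}|c_k|z^2\rho(a_kz)\le B\quad(0<z\le\Lambda).\tag{5}$$
For SiLU, taking $z=\Lambda$ and then $z=1/\max(a,1/\Lambda)$ gives, for every $a>0$,
$$\sum_{a_k<1/\Lambda}|c_k|\le4B\Lambda^{-2},\qquad\sum_{\substack{a_k\ge1/\Lambda\\a\le a_k\le ea}}\frac{|c_k|}{a_k^2}\le17B.\tag{6}$$

Conversely, suppose (4) holds with $c_0=0$, and normalize $\lambda_{\min}r_0=1$. Then
$$\sum_k\frac{c_k}{a_k^2}\,\phi(-a_k\tilde r)(-a_k\tilde x)=\frac{\tilde x}{\tilde r}\,\tilde r^2f(\tilde r)$$
is a width-$N$ layer that is accurate for every payload.

**Polynomial approximation.** The Taylor polynomial $p_m$ of $\rho$ of degree $2m-1$ satisfies, for $t\ge0$,
$$|\rho(t)-p_m(t)|\le\begin{cases}\frac14t^{2m+1}\pi^{-2m}&\text{(SiLU)},\\t^{2m+1}/(2^mm!)&\text{(GELU)}.\end{cases}\tag{7}$$
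For SiLU, expand each term of $\rho(t)=\frac12-\sum_{n\ge1\text{ odd}}2t/(t^2+\pi^2n^2)$ as a finite geometric series with remainder. For GELU, integrate the Taylor remainder of the Gaussian density.

**Lemma A.1 (Hankel test).** *Let $D=L/\pi^2$, $\theta>0$, and $x_j=\theta e^{j/D}$ for $0\le j<J$. The matrix $G=(x_ix_j/(x_i+x_j)^2)_{i,j}$ is independent of $\theta$ and satisfies $G\succeq\varepsilon I$. Define*
$$A_\theta[g]=G^{-1/2}\big(x_ix_j\,g(x_i+x_j)\big)_{i,j}\,G^{-1/2}.$$

- *(a) $A_\theta[z^{-2}]=I$. If $|g(z)|\le4\varepsilon z^{-2}$ at all points $x_i+x_j$, then $\|A_\theta[g]\|\le2/5$.*
- *(b) If $g$ is a combination of $n$ exponentials plus a polynomial of degree less than $p$, then $A_\theta[g]$ has rank at most $n+p$.*
- *(c) There is $\kappa\ge0$, independent of $\theta$, with $\int_0^\infty\kappa(a)\,da/a=J$, such that $A_\theta[e^{-az}]$ has trace norm $a^{-2}\kappa(\theta a)$.*

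*Proof.* We have $G_{ij}=k((i-j)/D)$, where $k(t)=\frac14\operatorname{sech}^2(t/2)$ has Fourier transform $\hat k(\xi)=\pi\xi/\sinh(\pi\xi)$. By Poisson summation, the symbol of this Toeplitz matrix is
$$D\sum_{l\in\mathbb Z}\hat k\big(D(t+2\pi l)\big)\ge D\hat k(\pi D)\ge2\pi^2D^2\varepsilon.$$
This bounds the least eigenvalue of $G$ from below. The row sums of $G$ are at most $D+\frac14\le2D$. The norm in (a) is therefore at most $8D\varepsilon/(2\pi^2D^2\varepsilon)=4/L\le2/5$.

Part (b) follows by separating the variables $x_i$ and $x_j$.

For (c), put $v(a)_j=e^{j/D}\exp(-ae^{j/D})$ and $\kappa(a)=a^2v(a)^\top G^{-1}v(a)$. The matrix $A_\theta[e^{-az}]$ is positive semidefinite with the stated trace. Finally, $\int_0^\infty v(a)v(a)^\top a\,da=G$. ∎

### A.2 Proof of Theorem 3.1 (Optimal Width of Scale-Invariant SwiGLU)

#### Part 1 (Construction)

We treat both gates together. Let $\psi(t)=t^2\rho(t)$. The Mellin transform of $\rho$ is
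$$\hat\rho(s)=\Gamma(s)(1-2^{1-s})\zeta(s)\quad\text{(SiLU)},\qquad\hat\rho(s)=\frac{2^{s/2-1}\Gamma((s+1)/2)}{s\sqrt\pi}\quad\text{(GELU)}.$$
For a density $D>0$, Poisson summation gives
$$g_D(z):=\frac1{D\hat\rho(2)}\sum_{j\in\mathbb Z}\psi(e^{j/D}z)=\sum_{l\in\mathbb Z}\frac{\hat\rho(2+2\pi ilD)}{\hat\rho(2)}z^{-2\pi ilD}.\tag{8}$$
For $D\ge1$, Stirling's formula bounds $|g_D-1|$ by $CD^{3/2}e^{-\pi^2D}$ for SiLU and by $Ce^{-\pi^2D/2}$ for GELU. Choose the following parameters, with sufficiently large constants.

| Gate | $D$ | $t_+$ | $t_-$ |
|---|---|---|---|
| SiLU | $(L+\frac32\ln L+C)/\pi^2$ | $CL$ | $1$ |
| GELU | $(2L+C)/\pi^2$ | $C\sqrt L$ | $t_+$ |

Then $|g_D-1|\le\varepsilon/4$. Delete the scales $a_j=e^{j/D}>t_+$. For $z\ge1$, integral comparison bounds their contribution by $C\psi(t_+)+C\int_{t_+}^\infty t\rho(t)\,dt\le\varepsilon/4$.

The scales $a_j\le t_-/\Lambda$ contribute $z^2\int\rho(az)\,d\nu(a)$, where $\nu$ is a positive measure of total weight at most $Ct_-^2\Lambda^{-2}$. Replace $\nu$ by its $m$-point Gauss rule. This rule has positive weights, has nodes in $(0,t_-/\Lambda)$, and is exact through degree $2m-1$. On $0<z\le\Lambda$, the change is at most $Ct_-^2$ times the bound (7) at $t_-$. Some $m\le CL$ makes it at most $\varepsilon/4$.

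The resulting layer has error at most $3\varepsilon/4$ and width at most
$$D\ln(t_+\Lambda/t_-)+1+CL.$$
Its terms are positive and sum to at most $2$ on $(0,\Lambda]$. This proves the first assertion, and also the upper bound in Theorem 3.2.

For SiLU, the width is already at most $CTL$ when $T\ge\ln L$. Suppose $T<\ln L$. We prune the retained grid neurons, whose coefficients of $\psi$ sum to at most $C\ln L$.

The functions $w\mapsto\psi(a_je^w)$ are analytic and uniformly bounded on $|\operatorname{Im}w|\le1$. Cover $[0,T]$ by $\lceil T\rceil$ unit intervals. On each interval, the first $n$ Taylor terms at its midpoint approximate each function within $C2^{-n}$.

Apply Carathéodory's theorem for cones to preserve these $n\lceil T\rceil$ Taylor coefficients of the sum, together with the total coefficient in each unit interval of $\ln a_j$. This gives nonnegative coefficients on at most $n\lceil T\rceil+C\ln L$ of the neurons. Some $n\le CL$ adds error at most $\varepsilon/4$, and the width becomes at most $CTL$.

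It remains to bound the mass. Each unit interval of $\ln a_j$ carries coefficient at most $24/\pi^2$. The function $\psi(e^w)$ is dominated by $e^{2w-e^w}$, which has integral $1$ and total variation $8e^{-2}$. Including the Gauss neurons, the mass is at most $2+(24/\pi^2)(1+8e^{-2})<8$.

#### Part 2 (Lower bound on every range)

Start from (4). Let $f_1$ be the sum of its terms with $a_k\ge1/\Lambda$, and put $m=\lceil L+\ln B\rceil$. By (6) and (7), some polynomial $P$ of degree less than $2m$ satisfies
$$|f_1(z)+P(z)-z^{-2}|\le2\varepsilon z^{-2}\qquad(1\le z\le\Lambda).\tag{9}$$

Define $b_n$ by $\sum b_nn^{-s}=1/((1-2^{1-s})\zeta(s))$. Let $\mu$ be the Möbius function. The Euler product gives $b_n=\mu(n)$ and $b_{2^vn}=2^{v-1}\mu(n)$ for odd $n$ and $v\ge1$. Hence, for $X\ge2$,
$$\sum_n\frac{b_n}{n^2}=\frac{12}{\pi^2},\qquad\sum_n\frac{|b_n|}{n^2}<2,\qquad\sum_{n>X}\frac{|b_n|}{n^2}\le\frac{C\ln X}X.$$
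Since $\rho(t)=\sum_{l\ge1}(-1)^{l-1}e^{-lt}$, we have $\sum_nb_n\rho(nt)=e^{-t}$, with absolute convergence. Set
$$g_1(z)=\sum_{n\le X}b_n(f_1+P)(nz),\qquad g_2(z)=\sum_{n>X}b_nf_1(nz).$$
Then $g_1+g_2$ is a combination of at most $N$ exponentials plus a polynomial of degree less than $2m$.

Choose $X=C_1B(1+T)^2$ with $C_1$ large, and put $T'=T-\ln(2eX)$. If $T'\le0$, (3) is trivial. Otherwise use Lemma A.1 with $D=L/\pi^2$, $J=\lfloor DT'\rfloor+1$ and $1\le\theta\le e$.

All points $n(x_i+x_j)$ with $n\le X$ lie in $[1,\Lambda]$. Also $\sum_{n\le X}b_nn^{-2}\ge1$. Thus (9) and Lemma A.1(a) give $A_\theta[g_1]\succeq\frac35I$.

For the remainder, Lemma A.1(c) bounds the trace norm by
$$\|A_\theta[g_2]\|_1\le\sum_{n>X}\sum_{l\ge1}\frac{|b_n|}{n^2l^2}\sum_{a_k\ge1/\Lambda}\frac{|c_k|}{a_k^2}\kappa(\theta nla_k).$$
Integrate against $d\theta/\theta$ on $[1,e]$. By (6), the innermost sum integrates to at most $17BJ$. Since $\ln X\le T$, some $\theta$ has
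$$\|A_\theta[g_2]\|_1\le\frac{CBJ\ln X}X\le\frac J{2(1+T)}.$$
At most $J/(1+T)$ eigenvalues of $A_\theta[g_2]$ can then lie below $-\frac12$. On the span of its other eigenvectors, $A_\theta[g_1+g_2]$ is positive definite. Lemma A.1(b) gives
$$N+2m\ge J\Big(1-\frac1{1+T}\Big)\ge D(T'-1),$$
which proves (3).

For the uniform order bound, (3) gives $N\ge TL/20$ whenever $\Lambda\ge\Lambda_0(B)$. Suppose $2\le\Lambda<\Lambda_0$. On $|\arg t|\le\pi/4$ we have $|\rho(t)|\le C\rho(|t|/\sqrt2)$. By (5), $z^2f(z)-1$ is therefore analytic and bounded by $CB$ in the sector $|\arg z|<\pi/4$, $|z|<\sqrt2\Lambda$. It is bounded by $\varepsilon$ on $[\Lambda/2,\Lambda]$.

The two-constants theorem bounds it by $CB\varepsilon^\gamma$ on $[\Lambda/\Lambda_0,\Lambda]$, with $\gamma=\gamma(B)>0$. Applying the previous case to this range gives $N\ge c_BL$ for large $L$. For bounded $L$, use $N\ge1$. As $T<\ln\Lambda_0$, the claim follows.

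#### Part 3 (Lower bound for large weights)

The remainder in Part 2 can now be very large. We first show that, after using (2), the weights are effectively much smaller near one scale. We then handle the possible dyadic cancellation by counting eigenvalues.

We may assume that $T$ is large and $N\le TL$. Put
$$H=T^{1+\delta},\qquad K=T^{1-2\delta},\qquad R=T^{2\delta},\qquad q=\lceil T^{5\delta}\rceil.$$
The letter $M$ denotes a quantity $\exp(CK\ln^2T)$, where $C$ may increase from line to line. Note that
$$H=o(KR^2),\qquad qR=o(K),\qquad\ln M=o(T^{1-\delta}).$$

**Step 1: Choose a scale with few gates.** In (4), delete the terms with $a_k>T^2$, and replace $\rho(a_kz)$ by $\frac12$ when $a_k<e^{-3H}$. By (6), the error is now at most $2\varepsilon$. All $a_k^{\pm1}$, and $|c_0|+\sum|c_k|$, are at most $e^{CH}$. Using (2), write
$$f(z)=c_0+\sum_j\frac{d_j}{e^{\alpha_jz}-1}$$
with at most $2N$ distinct positive $\alpha_j$.

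By pigeonhole, some closed interval of length $8R$, centered in $[T-2T^{1-\delta},T-T^{1-\delta}]$, contains at most $q$ of the numbers $-\ln\alpha_j$. Call its center $w_*$. Replace $f(z)$ by $e^{2w_*}f(e^{w_*}z)$, keeping the notation. The bounds $e^{CH}$ persist, and
$$|z^2f(z)-1|\le2\varepsilon\qquad\big(z_0\le z\le\exp(T^{1-\delta})\big),\qquad z_0=e^{-w_*}.\tag{10}$$
Put $w_j=\ln\alpha_j$ and define a sum of at most $q$ Gaussians:
$$u(w)=\sum_{|w_j|\le4R}d_j\alpha_j^{-1/2}e^{-K(w-w_j)^2/2}.$$
It is bounded by $e^{CH}$ on $|\operatorname{Im}w|\le1$. Steps 2–4 improve this to
$$|u(w)|\le M\qquad(-1\le w\le1).\tag{11}$$

**Step 2: Derive two dilation identities.** We claim that there are constants $\beta_\pm$ with
$$V_\pm(w):=\sum_{n\ge1}n^{-1/2}u(w\mp\ln n)=\beta_\pm e^{\pm w/2}+O(M)\qquad(|w|\le2R).\tag{12}$$

For an entire function with $|m(s)|\le\exp(C(1+|s|)\ln(2+|s|))$, define
$$k_m(w)=\frac{\sqrt{2\pi/K}}{2\pi i}\int m(s)\exp\Big(\frac{(s-1/2)^2}{2K}+(s-1/2)w\Big)\,ds$$
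along any vertical line. For $m=1$ this is $e^{-Kw^2/2}$.

On the line $s=\frac12-Kw+iy$, the exponential has modulus $\exp(-Kw^2/2-y^2/(2K))$. On the same line, $\ln|m(s)|\le Kw^2/4+y^2/(4K)+CK\ln^2K$. Therefore
$$|k_m(w)|\le Me^{-Kw^2/4}.\tag{13}$$

Take
$$m_+(s)=\frac{s-1}{\Gamma(s)},\qquad m_-(s)=2s(2\pi)^{-s}\cos\frac{\pi s}2.$$
Then $m_+\Gamma\zeta=(s-1)\zeta(s)$, and the functional equation gives $m_-\Gamma\zeta=s\zeta(1-s)$. All four functions are entire with the required growth.

The Mellin transform of $f-c_0$ is $\Gamma(s)\zeta(s)\sum_jd_j\alpha_j^{-s}$. Fubini's theorem on $\operatorname{Re}s=2$ gives
$$\sum_jd_j\alpha_j^{-1/2}k_{m_\pm\Gamma\zeta}(w-w_j)=\int_0^\infty k_{m_\pm}(w+\ln z)f(z)z^{-1/2}\,dz.$$
The constant $c_0$ contributes nothing because $m_\pm(0)=0$.

Let $|w|\le2R$. The right side is $O(M)$: use (10) where $|\ln z|\le4R$, and use $|f|\le e^{CH}$ with (13) elsewhere. On the left, the terms with $|w_j|>4R$ total at most $Me^{CH-KR^2}\le1$.

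The remaining terms equal $V_\pm'\mp\frac12V_\pm$. To see this, expand $\zeta(s)$ on $\operatorname{Re}s=2$, or $\zeta(1-s)$ on $\operatorname{Re}s=-1$. Solving these first-order equations gives (12).

**Step 3: Show that $u$ is small away from its centers.** Put $X=q^5$, $Y=q^{14}$ and $\omega=1/(3Y)$. If $t$ is at distance at least $\omega$ from every center of $u$, then
$$|u(t)|\le T^{-1}\max_{|x|\le1}|u(t+x)|.\tag{14}$$

Indeed, $e^{Kx^2/2}u(t+x)$ is a combination of at most $q$ exponentials $e^{\xi_jx}$ with $|\xi_j|\ge K\omega$. Let $b=1/(q\sqrt K)$, and let $\mathsf S_a$ denote translation by $a$. The combination is annihilated by
$$\prod_j\big(1-e^{-|\xi_j|b}\,\mathsf S_{b\operatorname{sign}\xi_j}\big).$$
Expanding the product at $x=0$ proves (14) with the factor $e^{1/2}((1+e^{-K\omega b})^q-1)$. This is below $1/T$, because $K\omega b\ge T^{1/2-76\delta}/C$.

We also note that $u$ has at most $2q$ intervals of monotonicity. Apart from a positive factor, $u'$ is a sum of at most $q$ exponentials with linear coefficients. Unless it vanishes identically, it has at most $2q-1$ real zeros.

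**Step 4: Apply Möbius inversion at a weighted maximum.** Let $\ell=T^\delta$, and let $w_0$ maximize $|u(w)|e^{-\cosh(w/\ell)}$ on $\mathbb R$. If $|w_0|>R$, the maximum is at most $e^{CH-\cosh T^\delta}\le1$, and (11) follows.

Otherwise we may assume $0\le w_0\le R$, since reflection exchanges the two identities in (12). With $U=|u(w_0)|$, we have
$$|u|\le2U\quad\text{on }[-\ell,\max(\ell,w_0)].$$
It remains to prove $U\le M$.

Put $t_0=w_0-\ln Y$. For $t_0\le w\le w_0$, write
$$y=e^{w-t_0},\qquad\Psi(x)=x^{-1/2}u(w-\ln x),\qquad S(w)=\sum_{n\le y}\Psi(n).$$
We first show that
$$\sum_{n>y}\Psi(n)-\int_y^\infty\Psi(x)\,dx=O(qUy^{-1/2}+1).\tag{15}$$

Let $p=\lceil H\rceil$. Take a smooth decreasing cutoff $\chi$ that equals $1$ below $T^2$ and $0$ above $2T^2$, with $|\chi^{(j)}|\le(Cp/T^2)^j$ for $j\le p$. Repeated convolution with short box functions supplies one.

On $[y,\infty)$, the supremum and total variation of $\chi\Psi$ are $O(qUy^{-1/2})$, by the monotonicity count in Step 3. This bounds its contribution to (15).

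For the other part, Cauchy's estimates give $|((1-\chi)\Psi)^{(p)}(x)|\le e^{CH}(Cp/x)^p$. By Poisson summation, its sum differs from its integral by at most
$$\int_{T^2}^\infty e^{CH}(Cp/x)^p\,dx\le1.$$
This proves (15).

The integral in (15) equals $e^{w/2}\int_{-\infty}^{t_0}e^{-t/2}u(t)\,dt$. Combining this with (12), we obtain a constant $\beta$ such that
$$S(w)=\beta e^{(w-w_0)/2}+O(qUy^{-1/2}+M).$$
Integrate over $[w_0-2,w_0-1]$. By (14), the integral of $|S|$ there is at most $C\sqrt Y(q\omega+1/T)U$. Hence $|\beta|\le CqUY^{-1/2}+M$, and
$$|S(w_0-\ln n)|\le CqU\sqrt{n/Y}+M\qquad(n\le X).\tag{16}$$

Now use the identity
$$\sum_{n\le X}\frac{\mu(n)}{\sqrt n}S(w_0-\ln n)=u(w_0)+\sum_{X<m\le Y}\frac{u(w_0-\ln m)}{\sqrt m}\sum_{\substack{n\mid m\\n\le X}}\mu(n).$$
By (16), the left side has modulus at most $CU/q+M$.

On the right, the divisor sum is $O(m^{1/4})$. The points $w_0-\ln m$ are more than $2\omega$ apart, so at most $q$ of them lie within $\omega$ of a center. These contribute at most $CqX^{-1/4}U=Cq^{-1/4}U$. By (14), the others contribute at most $CYU/T$.

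Thus $U\le U/2+M$ for large $T$. This proves (11).

**Step 5: Separate the large and small scales.** Evaluating (11) at $w=i/K$, for integers $0\le i<q$, gives
$$\Big|\sum_{|w_j|\le4R}d_j\alpha_j^{-1/2}e^{-Kw_j^2/2}\,\alpha_j^i\Big|\le M.\tag{17}$$
Choose $\alpha_-\in[1,2]$ and $\alpha_+\in[T^6,T^6+1]$ at distance at least $1/(4q)$ from every $\alpha_j$. Define
$$E_+(z)=\sum_{\alpha_j>\alpha_-}d_je^{-\alpha_jz}.$$
We claim that
$$|E_+(z)|\le Me^{-z}\qquad(z\ge T^{-4}).\tag{18}$$

The terms with $\alpha_j>\alpha_+$ total at most $e^{CH-T^6z}\le e^{-z}$. For the rest, put $\Pi(a)=\prod_{|w_j|\le4R}(a-\alpha_j)$ and
$$Q_z(a)=\frac1{2\pi i}\oint t^{1/2}e^{-tz+K(\ln t)^2/2}\,\frac{\Pi(t)-\Pi(a)}{\Pi(t)(t-a)}\,dt.$$
The contour bounds the rectangle $\alpha_-\le\operatorname{Re}t\le\alpha_+$, $|\operatorname{Im}t|\le1$.

This is a polynomial in $a$ of degree less than $q$. On the contour, $|\Pi(t)|\ge(4q)^{-q}$, and the divided difference of $\Pi$ has coefficients at most $e^{CqR}$. Thus $Q_z$ has coefficients at most $Me^{-z}$.

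At a root $\alpha_j$ of $\Pi$, Cauchy's formula shows that $Q_z(\alpha_j)$ equals $\alpha_j^{1/2}e^{-\alpha_jz+Kw_j^2/2}$ inside the rectangle and zero outside. Pairing its coefficients with (17) proves (18).

Next put
$$f_+(z)=\sum_{n\ge1}E_+(nz)=\sum_{\alpha_j>\alpha_-}\frac{d_j}{e^{\alpha_jz}-1}.$$
The function $z(f-f_+)(z)$ is analytic and bounded by $e^{CH}$ on $|z|\le2$. By (10) and (18), it is bounded by $M$ on $[T^{-4},1]$.

Its Taylor polynomial of degree at most $CH$ approximates it within $1$ on $[0,1]$. Chebyshev's extremal inequality extends the bound on this polynomial to $[0,T^{-4}]$, at the cost of a factor $\exp(CH/T^2)=O(1)$. Therefore $|z^2(f-f_+)(z)|\le Mz$ on $(0,1]$. Using (18) when $z\ge1$, we conclude that
$$|z^2f_+(z)-1|\le2\varepsilon+M\sqrt z\qquad\text{for all }z\ge z_0.$$
Möbius inversion, $E_+(z)=\sum_n\mu(n)f_+(nz)$, now gives
$$|z^2E_+(z)-6/\pi^2|\le2\zeta(2)\varepsilon+M\sqrt z\qquad(z\ge z_0).$$

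Let $z_1=\exp(-T^{1-\delta})$. On $(0,z_1]$ we have $M\sqrt z\le\varepsilon/10$. On the same interval, $\sum_{\alpha_j<\alpha_-}d_je^{-\alpha_jz}$ is within $e^{-H}$ of a Taylor polynomial of degree at most $CT^{2\delta}$. Write that polynomial as $P(z)-2P(2z)$, and set
$$E(z)=\sum_{k\ge1}c_ke^{-a_kz}-P(z).$$
Since $\sum_jd_je^{-\alpha_jz}=\sum_{k\ge1}c_k(e^{-a_kz}-2e^{-2a_kz})$, we have proved
$$\Big|E(z)-2E(2z)-\frac6{\pi^2z^2}\Big|\le\frac{4\varepsilon}{z^2}\qquad(z_0\le z\le z_1).\tag{19}$$

**Step 6: Count eigenvalues across octaves.** Use Lemma A.1 with $D=L/\pi^2$, $J=\lceil DT^{0.8}\rceil$ and $\theta_i=2^iz_0$. Write $A_i=A_{\theta_i}[E]$. The sample sums lie in $[z_0,z_1]$ for $0\le i<n$, where
$$n\ln2\ge T-CT^{1-\delta}.$$
Since $A_\theta[E(2\,\cdot)]=\frac14A_{2\theta}[E]$, (19) and Lemma A.1(a) give
$$\tfrac15I\preceq A_i-\tfrac12A_{i+1}\preceq\tfrac32I\qquad(0\le i<n).$$
Put $Z=2^{-n}A_n$. Telescoping yields
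$$\tfrac15I\preceq A_i-2^iZ\preceq3I\qquad(0\le i<n).\tag{20}$$

Let $N_i$ count the neurons with
$$\exp(-T^{0.8}-T^{0.6})\le a_k\theta_i\le T^2.$$
At the sample sums for $A_i$, the larger exponents contribute at most $e^{-H}$ to $E$. The smaller ones are within $e^{-H}$ of a Taylor polynomial of degree at most $CH/T^{0.6}$. All sample points are at most $1$ and $\|G^{-1}\|\le e^L$, so these errors change $A_i$ by at most $2Je^{L-H}\le1/10$ in norm.

By Lemma A.1(b), $A_i$ therefore has at least $J-N_i-CT^{0.41}$ eigenvalues in $[-0.1,0.1]$. By (20) and Weyl's inequalities, $2^iZ$ has at least that many in $[-3.1,-0.1]$.

A fixed eigenvalue of $Z$, multiplied by $2^i$, lies in the latter interval for at most five values of $i$. Hence
$$\sum_{i<n}\big(J-N_i-CT^{0.41}\big)\le5J.$$
Each neuron is counted by at most $(T^{0.8}+2T^{0.6})/\ln2$ of the $N_i$. It follows that
$$N\ge\frac{\big((n-5)J-CnT^{0.41}\big)\ln2}{T^{0.8}+2T^{0.6}}\ge(1-CT^{-\delta})\frac{TL}{\pi^2}.\qquad∎$$

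### A.3 Proof of Theorem 3.2 (GeGLU Width and Depth)

**Part 1 (One layer).** The upper bound was proved in A.2. We show that any width-$N$ layer has, on any ray with nonzero target, maximal relative error at least
$$\cosh\big(\pi^2(N+1)/T\big)^{-1/2}.\tag{21}$$

Take $D=(N+1)/T$ in (8). As a function of $\ln z$, $g_D$ is positive, has period $1/D$, and has mean $1$. With $\xi=2\pi D$, its first Fourier coefficient has modulus $\beta$, where
$$\beta^2=\frac{4(1+\xi^2)}{(4+\xi^2)\cosh(\pi\xi/2)}\ge\frac1{\cosh(\pi^2D)}.$$
A Fourier coefficient of a nonnegative function is bounded by its mean. Hence $\max g_D\ge1+\beta$ and $\min g_D\le1-\beta$.

After a dilation and multiplication by a positive constant, we obtain a function $\tilde g$ that takes the values $1+\beta'$ and $1-\beta'$ alternately at $2N+3$ points of $[1,\Lambda]$, for some $\beta'\ge\beta$.

Suppose the error in (4) were less than $\beta$. Then $z^{-2}\tilde g-f$ would have at least $2N+2$ zeros, and its derivative at least $2N+1$. In the variable $t=z^2/2$, the negative of that derivative is an infinite positive combination of exponentials, plus at most $N$ multiples of the $e^{-a_k^2t}$.

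The operator $\prod_k(\partial_t+a_k^2)^2$ maps this function to a strictly positive one. By Rolle's theorem, each of its $2N$ first-order factors lowers the number of zeros by at most one. This contradiction proves (21), and hence $N+1\ge2TL/\pi^2$.

**Part 2 (Any depth).** Put $b=\pi^2/T\le\frac12$. We have $\ln\cosh2b\le2b^2\le b$, and $\ln\cosh$ is $1$-Lipschitz. So (21) is at least $e^{-bN/2}$ for every $N\ge1$.

Choose the scales successively. Before layer $\ell$, let $e_{\ell-1}\ne0$ be the target minus the current output coordinate. Apply (21) on the ray through $h_{\ell-1}$, with target $e_{\ell-1}$. Some admissible $\lambda_\ell$ leaves
$$|e_\ell|\ge e^{-bN_\ell/2}|e_{\ell-1}|.$$
Since $e_0=y$, multiplying these inequalities gives $\varepsilon\ge\exp(-\frac b2\sum_\ell N_\ell)$. ∎

### A.4 Proof of Theorem 3.3 (One-Layer Thresholds)

The quantity $s=\lambda(x-\tau r_0)/(\lambda_{\min}s_{\min})$ is linear in the layer's input. It satisfies $1\le|s|\le\Lambda'$, where $\Lambda'=\Lambda s_{\max}/s_{\min}$.

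Take the construction for $(\Lambda',\varepsilon/2)$, with coefficients $c_k\ge0$, and put $c=\sum_kc_k$. Define
$$\Sigma(s)=\sum_kc_ks^2\rho(a_ks)-cs^2\rho(bs).$$
Every term is one neuron, because $s^2\rho(as)=a^{-2}\phi(-as)(-as)$. The identity $\rho(t)+\rho(-t)=1$ shows that $\Sigma$ is odd.

Choose $b$ so large that $cs^2\rho(bs)\le\varepsilon/2$ for $s\ge1$. Then $|\Sigma-1|\le\varepsilon$ on $[1,\Lambda']$, and oddness gives $|\Sigma+1|\le\varepsilon$ on $[-\Lambda',-1]$.

Finally, the ratio layer with payload $r_0$ outputs $1$ to error $\varepsilon$. Averaging it with $\Sigma$ gives the indicator. ∎
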